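# Detectability limits of scaling laws under approximate Hurst scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest difference between scaling exponents that a panel of growing systems can resolve was recently expressed through Hurst exponents, taking the mean-square displacement of the deviations to be an exact power law. Here we determine how far this limit can be improved when the power law holds only to relative accuracy $\epsilon\ell^{-\gamma}$ at each lag $\ell$. We treat exogenous sizes and Gaussian deviations of known covariance, made of a process with stationary increments and white observation noise. For sizes with fractional Brownian fluctuations, we find the exact range of exponents with which information can grow in the record length $T$. Under Gibrat growth, a displacement within an arbitrarily small additive constant of a random walk's allows information $T^{4/3+o(1)}$ in place of $T$, and no more. Steady growth is far more rigid. It allows no asymptotic gain for $\gamma>0$, and for $\gamma=0$ its largest gain is a factor $\exp[\Theta(\epsilon^{1/(1+4H_\xi)}\sqrt{\ln T})]$, where $H_\xi$ is the Hurst exponent of the deviations.

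---

Theories of organisms and cities predict power laws $Y=CN^\beta$ between output and size, often with nearby values of $\beta$ [1,2]. Kirkley [3] showed that a panel with free prefactors and Gaussian deviations resolves exponents only down to $\delta\beta_{\min}=2/\sqrt{\mathcal S}$, where the information $\mathcal S$ depends on the sizes and on the covariance of the deviations. For $m$ systems with drift $g$ and independent (Gibrat) size steps of variance $\sigma_g^2$, he obtained

$$
\mathcal S\asymp \frac{m}{\sigma_\eta^2}\left[g^2T^{2-2H_\xi}+\sigma_g^2T\right] \tag{1}
$$

when the deviations have mean-square displacement exactly $\sigma_\eta^2\ell^{2H_\xi}$. This turns a fitted Hurst exponent into a minimum record length.

A fitted power law is never exact, however, and $\mathcal S$ involves the inverse covariance, which can be sensitive to small changes in the displacement [4]. The classical asymptotics for best linear estimators, and for the equivalent Christoffel functions, assume a well-behaved spectral density [5–8]. The leading behavior of the displacement determines only the integrated spectrum near zero frequency [9]. That condition fixes the limiting shape of the associated reproducing kernel without giving its rate of growth [10]. These results therefore leave open how far Eq. (1) can be exceeded by deviations with the same Hurst exponent.

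Here we answer this question for Gaussian deviations with stationary increments and observation noise, by proving bounds for all such processes and constructing processes that attain them. The two terms of Eq. (1) behave very differently. The Gibrat term can be improved by a power of $T$ unless the displacement is known to additive accuracy of about $\ell^{-1/2}$. The drift term always keeps its exponent, although it can gain more than any power of $\ln T$.

*Model.—* As in Ref. [3], independent systems $i=1,\dots,m$ have log outputs

$$
y_{it}=c_i+\beta x_{it}+\xi_{it},\qquad t=0,\dots,T-1,
$$

with free prefactors $c_i$ and log sizes $x_{it}$ independent of the deviations. We take $\xi=\zeta+w$, where $w$ is Gaussian white noise of variance $\sigma_w^2>0$ and $\zeta$ is an independent centered Gaussian process with stationary increments. Fix $H_\xi\in(0,1)$, $\epsilon\in(0,1/2]$ and a correction exponent $\gamma\ge0$. We call $\zeta$ *admissible* if $D(\ell)=\langle(\zeta_{t+\ell}-\zeta_t)^2\rangle$ satisfies

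$$
\left|\frac{D(\ell)}{\sigma_\eta^2\ell^{2H_\xi}}-1\right|\le\epsilon\,\ell^{-\gamma}\qquad\text{for all integers }\ell\ge1. \tag{2}
$$

The sizes are $x_{it}=x_{i0}+gt+\sigma_gZ_{it}$, where $Z_i$ is a standard fractional Brownian motion with Hurst exponent $H_x\in(0,1)$. Gibrat growth is the case $H_x=1/2$.

The information is $\mathcal S=\sum_i\tilde x_i^\top\Sigma^{-1}\tilde x_i$, where $\Sigma$ is the known covariance of $\xi$ and $\tilde x_i$ is $x_i$ demeaned in the metric $\Sigma^{-1}$. Two exponents $\delta\beta$ apart have minimal Kullback–Leibler divergence $\mathcal S\,\delta\beta^2/2$, and generalized least squares has variance $1/\mathcal S$ [3]. Upper bounds on $\mathcal S$ thus constrain every method, and lower bounds are achieved by an estimator. Averaging over the sizes gives

$$
\langle\mathcal S\rangle=m\left[g^2J_T+\sigma_g^2I_T\right], \tag{3}
$$

which defines the drift information $J_T$ and the fluctuation information $I_T$. Each system contributes the squared norm of a Gaussian vector, so the relative variance of $\mathcal S$ is at most $2/m$. All limits below are for $T\to\infty$ with the other parameters fixed.

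*Fluctuating sizes.—* Define $\theta=\max\{\theta_0,\theta_1,\theta_2\}$, where

$$
\begin{aligned}
\theta_0&=\max\{1,\,2(H_x-H_\xi)\},\\
\theta_1&=(1+2H_x)\Big(1-\frac{\gamma}{1+2H_\xi}\Big),\\
\theta_2&=1+2H_x-\frac{4H_x\gamma}{1+4H_\xi}.
\end{aligned}
$$

Our first result is that, *uniformly over admissible processes,*

$$
c\,T^{\theta_0}\le I_T\le T^{\theta+o(1)}, \tag{4}
$$

*and that a single admissible process satisfies*

$$
I_T\ge c\,(T/\ln T)^{\theta}\qquad\text{for all large }T. \tag{5}
$$

Here $c>0$ does not depend on $T$. Proofs are in the Supplemental Material (SM).

Exact fractional Brownian deviations have the exponent $\theta_0$, which is familiar from fractional cointegration [11]. Raising $\gamma$ shrinks the admissible class and lowers $\theta$ continuously to $\theta_0$. The attainable exponents therefore fill exactly the interval $[\theta_0,\theta]$. In particular, the two Hurst exponents determine the growth exponent of $I_T$ if and only if

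$$
\gamma\ge(1+2H_x-\theta_0)\max\Big\{\frac{1+4H_\xi}{4H_x},\ \frac{1+2H_\xi}{1+2H_x}\Big\}.
$$

For Gibrat growth this reads $\gamma\ge2H_\xi+1/2$, which is an additive error of order $\ell^{-1/2}$ in $D(\ell)$.

Intuitively, regression draws its precision from the frequencies at which the deviations are weak [12]. A spectral gap of width about $1/T$ at frequency $\Omega$ exposes one mode of the sizes, worth information $\Omega^{-1-2H_x}$. By Parseval's identity, $n$ such gaps change $D$ at lags near $T$ by at least about $\sqrt n\,\Omega^{-1-2H_\xi}/T$. The same tradeoff limits the Fourier decay of measures on thin sets [13], and Rudin–Shapiro signs [14] attain it. The best use of the tolerance is either one gap at the lowest possible frequency, giving $\theta_1$, or a whole octave of gaps, giving $\theta_2$.

*Steady growth.—* A linear trend lives at zero frequency, where Eq. (2) forbids a gap. Our second result is that *for every $\gamma>0$, uniformly over admissible processes,*

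$$
J_T=[a+o(1)]\,T^{2-2H_\xi}/\sigma_\eta^2, \tag{6}
$$

where $a=a(H_\xi)$ is the constant for exact fractional Brownian motion [5]. *For $\gamma=0$ and all large $T$, we have instead*

$$
c_H\,\epsilon^{\frac1{1+4H_\xi}}\sqrt{\ln T}\;\le\;\ln\sup_{\zeta}\frac{\sigma_\eta^2J_T}{T^{2-2H_\xi}}\;\le\;C_H\,\epsilon^{\frac1{1+4H_\xi}}\sqrt{\ln T}. \tag{7}
$$

*The positive constants $c_H,C_H$ depend only on $H_\xi$, and one admissible process gives the lower bound for all large $T$.*

That process has a log-periodic line spectrum, like the Weierstrass–Mandelbrot function [15]. Equation (2) forces spectral mass at order $n=\epsilon^{-2/(1+4H_\xi)}$ separate places per octave, and this many lines suffice. Canceling the lines in the $L$ octaves below $1/T$ reduces their contribution to the variance by a factor $2^{(2-2H_\xi)L}$. It also amplifies the observation noise by $e^{\Theta(nL^2)}$. Only a power of $T$ in amplification can be afforded, so $L\asymp\sqrt{\ln T/n}$.

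*Cities.—* The income panel of Ref. [3] is calibrated as a random walk plus a small stationary component, with sizes that combine drift and Gibrat steps. Table I gives the consequences of Eqs. (3)–(7) for $H_\xi=H_x=1/2$, treating the stationary component as white noise. The random-walk law always gives a sufficient record length, up to a constant. It is guaranteed to give the exponent of the necessary length only in the last row.

**Table I. Best possible information and record length near a random walk.** The record length $T^*$ solves $\langle\mathcal S\rangle=4/\delta\beta^2$. Exponents are exact up to $o(1)$ as $m\,\delta\beta^2\to0$.

| Error allowed in $D(\ell)/\sigma_\eta^2$ | $\gamma$ | Largest $\langle\mathcal S\rangle/m$ | Shortest $T^*$ |
|---|---|---|---|
| $\epsilon\ell$ | $0$ | $T^2$ | $(m\,\delta\beta^2)^{-1/2}$ |
| $\epsilon\ell^{1/2}$ | $1/2$ | $T^{5/3}$ | $(m\,\delta\beta^2)^{-3/5}$ |
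| $\epsilon$ | $1$ | $T^{4/3}$ | $(m\,\delta\beta^2)^{-3/4}$ |
| $\epsilon\ell^{-1/2}$ | $3/2$ | $T$ | $(m\,\delta\beta^2)^{-1}$ |

*Conclusion.—* Within the class of Eq. (2), we have found the largest improvement of the resolution limit that is compatible with given Hurst exponents. The results are asymptotic and the extremal processes are engineered, so they do not show that real cities are easier to measure than Ref. [3] estimates. They do show that ruling out every method for fluctuating sizes requires either a very precise displacement or a further assumption, such as a lower bound on the spectrum of the deviations. The logarithmic factors in Eqs. (4) and (5) and the optimal constant in Eq. (7) remain open.

---

# Supplemental Material

We write $H=H_\xi$, rescale so that $\sigma_\eta=1$, and take $T$ large. Frequencies lie on the circle $[-\pi,\pi]$. Positive constants $c,C$ may change from line to line and depend on the fixed parameters, but not on $T$ or on the admissible process. Constants $c_H,C_H$ depend only on $H$.

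## A. Spectral form of the information

### 1. Filters

By Herglotz's theorem for the increments,

$$
D(\ell)=\int|e^{i\ell\omega}-1|^2\,d\nu(\omega)
$$

for a symmetric positive measure $\nu$ on the nonzero frequencies. An atom of the increment spectrum at zero is excluded by $D(\ell)=o(\ell^2)$. Conversely, each such $\nu$ with $D(1)<\infty$ defines a process. Fractional Brownian motion has the density

$$
f_H(\omega)=\kappa_H\sum_{k\in\mathbb Z}|\omega+2\pi k|^{-1-2H}\asymp|\omega|^{-1-2H},
$$

where $\kappa_H$ is a normalizing constant.

A *filter of length* $N$ is a polynomial $A(\omega)=\sum_{t=0}^{N-1}a_te^{it\omega}$ with complex coefficients and $A(0)=0$. Its variance is

$$
Q(A)=\Big\langle\Big|\sum_ta_t\xi_t\Big|^2\Big\rangle=\int|A|^2d\nu+\frac{\sigma_w^2}{2\pi}\int|A|^2d\omega .
$$

By Cauchy–Schwarz, $\tilde x^\top\Sigma^{-1}\tilde x$ is the maximum of $|\sum_ta_tx_t|^2/Q(A)$ over filters of length $T$, attained by the coefficient vector $\Sigma^{-1}\tilde x$. This maximum equals the sum of $|\sum_ta_tx_t|^2$ over a $Q$-orthonormal basis $A_1,\dots,A_{T-1}$. Averaging over the sizes gives Eq. (3), with

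$$
K_T(\omega)=\sum_j|A_j(\omega)|^2=\max_A\frac{|A(\omega)|^2}{Q(A)},
$$

$$
I_T=\int K_Tf_{H_x}\,d\omega,\qquad J_T=\lim_{\omega\to0}\frac{K_T(\omega)}{\omega^2}=\max_A\frac{|A'(0)|^2}{Q(A)}.
$$

If $Q(A)=1$, then $\sum_t|a_t|^2\le\sigma_w^{-2}$. Hence

$$
|A^{(r)}(\omega)|\le T^{r+1/2}/\sigma_w\quad(r\ge0),\qquad K_T(\omega)\le C\min\{T,T^3\omega^2\}. \tag{A1}
$$

Integrating gives $I_T\le CT^{1+2H_x}$, which is the upper bound in Eq. (4) for $\gamma=0$.

### 2. The least possible information

The filter $e^{i(T-1)\omega}-1$ has $Q\le CT^{2H}$. It gives $I_T\ge cT^{2(H_x-H)}$ and $J_T\ge cT^{2-2H}$.

Next, apply Gram–Schmidt to the filters $e^{it\omega}(e^{i\omega}-1)$, $0\le t\le T-2$. Each has variance $D(1)+2\sigma_w^2\le C$, so each resulting orthonormal filter has leading coefficient at least $c$. Since $f_{H_x}\ge c$, each contributes at least $c$ to $I_T$. Thus $I_T\ge cT$, which completes the lower bound in Eq. (4).

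### 3. The exact power law

Let $K_N^0$ and $J_N^0$ denote the same quantities for $d\nu=f_Hd\omega$ and $\sigma_w=0$. Dividing each filter by $e^{i\omega}-1$ expresses them through the increment density $v=|e^{i\omega}-1|^2f_H$. This is $|e^{i\omega}-1|^{1-2H}$ times a positive continuous function, and in particular a doubling weight. We use two published results.

For a doubling weight $v$, the minimum of $\int|P|^2v$ over trigonometric polynomials of degree at most $N$ with $P(\omega)=1$ is comparable to $\int_{\omega-1/N}^{\omega+1/N}v$, uniformly in $N$ and $\omega$ [16]. Therefore $K_N^0(\omega)\asymp N\omega^2(|\omega|+1/N)^{2H-1}$. Splitting the integral at $|\omega|=1/N$ gives

$$
\int K_N^0f_{H_x}\,d\omega\le CN^{\theta_0}\ln N. \tag{A2}
$$

For a spectral density of the form of $v$, the best linear unbiased estimator of the mean from $N$ observations has variance asymptotic to a positive constant times $N^{2H-2}$ [5,7]. Equivalently,

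$$
J_N^0\sim aN^{2-2H}. \tag{A3}
$$

### 4. Tapers and gaps

Fix $\delta\in(0,1/2]$, with $\delta=1/2$ unless stated otherwise. Let $N=\lfloor\delta T/2\rfloor$ and $h=30\ln T/(\delta T)$. The Dolph–Chebyshev taper [17] is

$$
W(\omega)=e^{iN\omega}\,\frac{\mathsf T_{2N}\big(\cos(\omega/2)\sec(h/2)\big)}{\mathsf T_{2N}\big(\sec(h/2)\big)},
$$

where $\mathsf T_{2N}$ is the Chebyshev polynomial. It is a polynomial in $e^{i\omega}$ of degree at most $\delta T$. Its denominator is at least $\cosh(Nh)$, because $\sec u\ge\cosh u$ for $0\le u<\pi/2$. Thus

$$
W(0)=1,\qquad|W|\le1,\qquad|W(\omega)|\le T^{-10}\quad\text{for }|\omega|\ge h.
$$

Suppose that $h\le\omega_0\le1$ and that $\nu$ has a density bounded by $C$ on $(\omega_0-h,\omega_0+h)$. The filter $A=(e^{i\omega}-1)W(\omega-\omega_0)$ has $|A(\omega_0)|^2\ge c\omega_0^2$ and $Q(A)\le Ch\omega_0^2+CT^{-20}$. Inside such a gap, therefore,

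$$
K_T(\omega_0)\ge c/h. \tag{A4}
$$

## B. Bounds for a positive correction exponent

At $\gamma=2H+1/2$ we have $\theta_2=1$ and $\theta_1=(1+2H_x)/(2+4H)\le\theta_0$. Hence $\theta=\theta_0$ for all $\gamma\ge2H+1/2$. The admissible classes are nested and $\theta$ is continuous in $\gamma$, so it suffices to prove Eqs. (4) and (6) for $0<\gamma<2H+1/2$.

### 1. Local comparison with the exact power law

Put

$$
\Delta(\ell)=D(|\ell|)-|\ell|^{2H},\qquad E(\omega)=-\frac1{4\pi}\sum_{|\ell|<2T}\Delta(\ell)e^{i\ell\omega}.
$$

Equation (2) and Parseval's identity give

$$
\sup|E|\le CT^{1+2H-\gamma},\qquad\int E^2d\omega\le CT^{1+4H-2\gamma}. \tag{B1}
$$

A filter $B$ with coefficients $b_t$ satisfies $\int|B|^2d\nu=-\frac12\sum_{s,t}b_s\bar b_tD(|s-t|)$. If its length is at most $2T$, it follows that

$$
\int|B|^2d\nu=\int|B|^2(f_H+E)\,d\omega. \tag{B2}
$$

We now localize with the taper, a standard device for Christoffel functions [8]. Suppose that $|E|\le\delta f_H$ within distance $h$ of $\omega_0$. Given $A$ of length $T$ with $Q(A)=1$, set $B(\omega)=A(\omega)W(\omega-\omega_0)$. Then

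$$
1\ge\int|B|^2d\nu\ge(1-\delta)\int|B|^2f_H\,d\omega-T^{-20}\sup|E|\int|A|^2d\omega .
$$

The last term is $O(T^{-17})$, and $B(\omega_0)=A(\omega_0)$. Hence

$$
K_T(\omega_0)\le\frac{1+O(T^{-17})}{1-\delta}\,K^0_{T+\lfloor\delta T\rfloor}(\omega_0). \tag{B3}
$$

### 2. Counting exceptional frequencies

Take $\delta=1/2$, and call $\omega_0$ *exceptional* if the hypothesis of Eq. (B3) fails. By Eq. (A2), all other frequencies contribute at most $CT^{\theta_0}\ln T$ to $I_T$. Set

$$
\Omega_1=T^{\gamma/(1+2H)-1},\qquad\Omega_2=T^{2\gamma/(1+4H)-1}.
$$

Since $\sup|E|\le C\Omega_1^{-1-2H}$ and $h=o(\Omega_1)$, no frequency with $|\omega_0|\le c\Omega_1$ is exceptional.

Cut the circle into $T$ equal arcs. On each arc, $\max E^2\le\frac T{2\pi}\int E^2+2\int|EE'|$. Summing, and using $\|E'\|_2\le2T\|E\|_2$ and Eq. (B1),

$$
\sum_{\rm arcs}\max E^2\le CT\int E^2d\omega\le C\Omega_1^{-2-4H}.
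$$

Let $\Omega\ge c\Omega_1$. An exceptional frequency with $|\omega_0|\in[\Omega,2\Omega]$ lies within $h$ of an arc on which $\max|E|\ge c\Omega^{-1-2H}$. There are at most $C(\Omega/\Omega_1)^{2+4H}$ such arcs. The exceptional frequencies of this octave thus have measure at most $C\min\{\Omega,h(\Omega/\Omega_1)^{2+4H}\}$. As $K_T\le CT$, they contribute at most

$$
C\ln T\cdot\Omega^{-1-2H_x}\min\{T\Omega,\ (\Omega/\Omega_1)^{2+4H}\}.
$$

This is a pure power of $\Omega$ up to $\Omega_2$, where the two entries of the minimum agree, and it decreases afterward. Its values at $\Omega_1$ and $\Omega_2$ are $CT^{\theta_1}\ln T$ and $CT^{\theta_2}\ln T$. Summing over $O(\ln T)$ octaves gives $I_T\le CT^\theta\ln^2T$, which proves Eq. (4).

### 3. The drift term

Fix any $\delta\in(0,1/2]$. On $|\omega|\le2h$, Eq. (B1) gives $(|E|+\sigma_w^2)/f_H=o(1)$. Dividing Eq. (B3) by $\omega_0^2$ and letting $\omega_0\to0$ yields

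$$
J_T\le\frac{1+o(1)}{1-\delta}\,J^0_{T+\lfloor\delta T\rfloor}.
$$

Conversely, let $A$ attain $J^0_{T-\lfloor\delta T\rfloor}$ with $\int|A|^2f_H=1$, so that $\int|A|^2\le C$. The filter $B=AW$ has length at most $T$ and $B'(0)=A'(0)$. Splitting Eq. (B2) at $|\omega|=h$ gives $Q(B)\le1+o(1)$. Thus $J_T\ge(1-o(1))J^0_{T-\lfloor\delta T\rfloor}$. Using Eq. (A3) and letting $\delta\to0$ proves Eq. (6).

## C. Deviations with spectral gaps

We prove Eq. (5) for $\gamma>0$, leaving $\gamma=0$ to Sec. D.4. If $\theta=\theta_0$, Sec. A.2 suffices. We may therefore assume $\gamma<2H+1/2$.

### 1. Construction

Take $q=1+2H$ to attain $\theta_1$, or $q=1/2+2H$ to attain $\theta_2$. Let $\Lambda\ge1$ be a constant to be chosen. For each $k\ge1$, set $\Omega=2^{-k}$ and define $\tau=\tau_k$ by

$$
\Omega\tau=\Lambda\tau^{\gamma/q}.
$$

The $\tau_k$ form a geometric sequence of ratio at least $2$, and $\Omega\tau\ge1$. Let $n=1$ for the first choice of $q$ and $n=\lfloor\Omega\tau\rfloor$ for the second. In both cases

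$$
b:=\sqrt n\,\Omega^{-1-2H}/\tau\le\tau^{2H}(\Omega\tau)^{-q}=\Lambda^{-q}\tau^{2H-\gamma}. \tag{C1}
$$

Fix an integer $M\ge3q/\gamma$, so that $M>3$. Choose $\psi\in C_c^\infty(0,1)$ with $|\psi|\le1$, equal to $+1$ and to $-1$ on two intervals of length $c_1>0$, and with vanishing moments of orders below $M$. Such a function exists, since the moments of two very narrow plateaus can be canceled by a small function supported elsewhere. Then $\psi=\Psi^{(M)}$ for some $\Psi\in C_c^\infty(0,1)$.

The Rudin–Shapiro signs $s_j=\pm1$ satisfy $|\sum_{j<N}s_je^{ij\omega}|\le5\sqrt N$ for all $N$ and $\omega$ [14]. Define

$$
p_k(\omega)=\pm f_H(\omega)\sum_{j=0}^{n-1}s_j\,\psi\big(\tau(\omega-\Omega)-j\big),\qquad\hat p_k(\ell)=\int p_k(\omega)e^{i\ell\omega}d\omega,
$$

with the overall sign chosen so that $\hat p_k(0)\le0$. The function $p_k$ is supported inside $[\Omega,2\Omega]$, and $|p_k|\le f_H$. Our process has the nonnegative density

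$$
f(\omega)=f_H(\omega)+\sum_kp_k(|\omega|)+f_0,\qquad f_0=-\frac1\pi\sum_k\hat p_k(0).
$$

### 2. Admissibility

Constants in this subsection do not depend on $\Lambda$. For $\phi\in C_c^\infty(0,1)$ and $r\ge0$,

$$
\Big|\int f_H^{(r)}(\omega)e^{i\ell\omega}\sum_{j<n}s_j\phi\big(\tau(\omega-\Omega)-j\big)d\omega\Big|\le C_{r,\phi}\,b\,\Omega^{-r}. \tag{C2}
$$

To see this, substitute $\omega=\Omega+(j+u)/\tau$ and, at fixed $u$, sum by parts in $j$. The partial sums of $s_je^{ij\ell/\tau}$ are at most $5\sqrt n$. The supremum and total variation of $f_H^{(r)}$ on the octave are $O(\Omega^{-1-2H-r})$.

Now integrate $\hat p_k$ by parts $M$ times, moving derivatives either off $\Psi^{(M)}$ or off $e^{i\ell\omega}$. The Leibniz rule, Eq. (C2) and $1/\Omega\le\tau$ give

$$
|\hat p_k(\ell)|\le Cb\min\Big\{\Big(\frac{\ell+1/\Omega}{\tau}\Big)^M,\Big(\frac\tau\ell\Big)^M\Big\}.
$$

Our choice of $M$ ensures $(\Omega\tau)^{-M}\le\tau^{-3}$. Thus $|\hat p_k(0)|\le Cb\tau^{-3}$, which makes $f_0$ finite. For $\ell\ge1$ we also get $|\hat p_k(\ell)|\le Cb\min\{(\ell/\tau)^3,(\tau/\ell)^3\}$.

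In the displacement, $f_0$ cancels the terms $\hat p_k(0)$, leaving $\Delta(\ell)=-4\sum_k\operatorname{Re}\hat p_k(\ell)$ for $\ell\ge1$. Since $|2H-\gamma|<2$, Eq. (C1) gives

$$
|\Delta(\ell)|\le C\Lambda^{-q}\sum_k\tau_k^{2H-\gamma}\min\{(\ell/\tau_k)^3,(\tau_k/\ell)^3\}\le C\Lambda^{-q}\ell^{2H-\gamma}.
$$

A large fixed $\Lambda$ makes the process admissible.

### 3. Attainment

Octave $k$ contains $n$ disjoint intervals of length $c_1/\tau$ on which $f=f_0$. Given $T$, take the largest $k$ with $c_1/\tau\ge3h$, so that $\tau\asymp T/\ln T$. Equation (A4) applies on the middle third of each interval, and

$$
I_T\ge c\,\frac n\tau\,\frac1h\,\Omega^{-1-2H_x}\ge c\,n\,\Omega^{-1-2H_x}.
$$

Since $\Omega\asymp\tau^{\gamma/q-1}$, the right side is of order $\tau^{\theta_1}$ for the first choice of $q$ and $\tau^{\theta_2}$ for the second. This proves Eq. (5).

## D. A fixed relative tolerance

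Throughout this section $\gamma=0$.

### 1. Spectral mass at low frequencies

We claim that there are $\rho\ge c_H\epsilon^{-2/(1+4H)}$ and $\lambda>1$, depending only on $H$ and $\epsilon$, with the following property. Every admissible $\nu$ has closed intervals $U_1,U_2,\ldots\subset(0,\pi)$ such that, for any points $\omega_j\in U_j$,

$$
\omega_j\asymp e^{-j/\rho},\qquad\omega_j\ge\lambda\omega_{j+1},\qquad\nu(U_j)\ge c\,\omega_j^{-2H}. \tag{D1}
$$

Fix a nonzero smooth $\phi$ with $0\le\phi\le1$ and support in $[1/3,2/3]$. Let $\hat\phi(s)=\int\phi(u)e^{-2\pi isu}du$. For integers $N\ge8n$ and $n\le j<2n$, put $\phi_j(\omega)=\phi(N\omega/2\pi-j)$. Expand $\phi_j$ in its Fourier series. Since $\nu$ is symmetric and $\phi_j(0)=0$, we may replace $e^{i\ell\omega}$ by $\cos\ell\omega-1$ and integrate term by term:

$$
z_j:=\int\phi_j\,(d\nu-f_Hd\omega)=-\frac1{2N}\sum_{\ell\in\mathbb Z}\Delta(\ell)\,\hat\phi(\ell/N)\,e^{-2\pi ij\ell/N}.
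$$

Over each residue class of $\ell$ modulo $N$, the sum of $|\Delta(\ell)\hat\phi(\ell/N)|$ is at most $C_H\epsilon N^{2H}$. The discrete Parseval identity then gives $\sum_j|z_j|^2\le C_H\epsilon^2N^{4H}$.

Meanwhile $\int\phi_jf_H\ge c_HN^{2H}n^{-1-2H}$. So $\int\phi_jd\nu\ge\frac12\int\phi_jf_H$ for all but $C_H\epsilon^2n^{2+4H}$ indices. Let $n$ be the largest even integer for which this count is at most $n/2$. For $\epsilon\le\epsilon_0(H)$ we have $n\ge2$ and $n\ge c_H\epsilon^{-2/(1+4H)}$.

For each $N=2^kn$ with $k\ge3$, keep $n/2$ of the good intervals $\frac{2\pi}N[j+\frac13,j+\frac23]$. They lie in the octave $2\pi2^{-k}[1,2]$. Listed in decreasing order, they satisfy Eq. (D1) with $\rho=n/(2\ln2)$ and $\lambda=1+1/(3n)$.

For $\epsilon_0<\epsilon\le1/2$ we argue as in Ref. [9]. Evaluating $D$ at $\lceil1/\Omega\rceil$ shows that $\nu([\Omega,2\Omega])\le C_H\Omega^{-2H}$ for $\Omega\le\pi/2$. Frequencies with $|\omega|\notin[1/(R\ell),R/\ell]$ therefore contribute at most $C_H\ell^{2H}(R^{2H-2}+R^{-2H})$ to $D(\ell)$. For a large integer $R=R(H)$, this is below $D(\ell)/2$. Taking $\ell=R^{3j}$ gives Eq. (D1) with $U_j=[R^{-3j-1},R^{-3j+1}]$, $\lambda=R$ and $\rho=1/(3\ln R)$.

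### 2. Upper bound by interpolation

Let $Q(A)=1$ and $G(\omega)=A(\omega)/\omega=\int_0^1A'(s\omega)\,ds$. Then $G(0)=A'(0)$, and Eq. (A1) gives $|G^{(r)}|\le T^{r+3/2}/\sigma_w$. Choose $\omega_j$ to minimize $|A|$ on $U_j$. Since $|A(\omega_j)|^2\nu(U_j)\le1$, we have $|G(\omega_j)|\le C\omega_j^{H-1}$.

Interpolate $G$ at the $r$ points with $j_0<j\le j_0+r$, where $j_0=\lceil\rho\ln T\rceil$. The Lagrange formula with remainder gives

$$
|G(0)|\le\sum_j|G(\omega_j)|\prod_{i\ne j}\frac{\omega_i}{|\omega_i-\omega_j|}+\frac{\sup|G^{(r)}|}{r!}\prod_j\omega_j .
$$

By Eq. (D1), each product in the sum is at most $\prod_{d\ge1}(1-\lambda^{-d})^{-2}<\infty$. The sum is thus at most $CT^{1-H}e^{(1-H)r/\rho}$. The remainder is at most $T^{3/2}C^re^{-r^2/(2\rho)}/(\sigma_wr!)$, which is bounded for $r=\lceil\sqrt{3\rho\ln T}\rceil$. Hence

$$
J_T\le CT^{2-2H}\exp\Big[(2-2H)\sqrt{3\ln T/\rho}\Big].
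$$

This proves the upper bound in Eq. (7).

### 3. A sparse quadrature

Let $d\mu=u^{-1-2H}du$ on $[1,2]$, a measure of mass below one. We show that for every $n\ge2$ there is a positive measure $\mu_n$ on $[1,2]$, with the same mass and at most $100n$ atoms, such that $F(x)=\int\cos(xu)\,d(\mu_n-\mu)$ satisfies

$$
|F(x)|\le C_Hn^{-1/2}\min\{(x/n)^2,(x/n)^H\},\qquad x>0. \tag{D2}
$$

We use Spencer's partial coloring method [18] in the form proved by Lovett and Meka [19]. Given vectors $v_j\in\mathbb R^N$ and thresholds $t_j\ge0$ with $\sum_je^{-t_j^2/16}\le N/16$, there is $z\in[-1,1]^N$ with at least $N/2$ coordinates equal to $\pm1$ and $|z\cdot v_j|\le t_j\|v_j\|_2$ for all $j$. Their theorem has finitely many constraints and coordinates arbitrarily close to $\pm1$. Compactness gives the present version, with countably many constraints. We iterate it by reweighting, as in Ref. [20].

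Consider a measure on $[1,2]$ of mass at most one with $N'$ atoms, and suppose that $N=\lfloor N'/2\rfloor\ge32(n+1)$. Its $N$ lightest atoms $u_i$ have weights $\alpha_i\le1/N$. Apply the lemma to two families of vectors:

- $(\alpha_iu_i^r)_i$ for $0\le r\le n$, with threshold zero;
- $(\alpha_i\cos ku_i)_i$ for $k\ge1$, which have norm at most $N^{-1/2}$, with thresholds $t_k=\sqrt{32\ln(32+k/N)}$.

Each family uses at most $N/32$ of the budget. After a possible change of sign, at least $N/4$ coordinates of $z$ equal $-1$. Replacing $\alpha_i$ by $\alpha_i(1+z_i)$ removes at least a tenth of the atoms and preserves the moments of orders $0,\dots,n$. It changes the cosine transform at $k$ by at most $t_kN^{-1/2}$.

Start from a Gaussian quadrature of $\mu$ with many nodes, and repeat this step until at most $100n$ atoms remain. The values of $N$ decrease geometrically and exceed $n$, so the changes at $k$ total at most $C_H\sqrt{\ln(2+k/n)/n}$. Let the initial number of nodes tend to infinity, and take a weak limit point $\mu_n$ of the final measures. Then

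$$
|F(x)|\le C_H\sqrt{\ln(2+|x|/n)/n}
$$

at all integers $x$. The spectrum of $F$ lies in $[-2,2]\subset(-\pi,\pi)$, so $F(x)=\sum_kF(k)\chi(x-k)$ for a fixed Schwartz function $\chi$. The bound therefore extends to real $x$, which gives Eq. (D2) for $x\ge n/2$.

For $x\le n/2$, expand $e^{ixu}$ about $u=3/2$ and use the matched moments:

$$
|F(x)|\le\frac{2(x/2)^{n+1}}{(n+1)!}\le2\Big(\frac{ex}{2n}\Big)^2\Big(\frac e4\Big)^{n-1}.
$$

This completes the proof of Eq. (D2).

### 4. Attainment

Remove the term $\kappa_H|\omega|^{-1-2H}$ from $f_H$ on $|\omega|\le1$, leaving a bounded nonnegative density. For each $k\ge1$, add $\kappa_H2^{2Hk}$ times the images of $\mu_n$ under $u\mapsto\pm2^{-k}u$. This replaces the removed mass of each octave by spectral lines. With $y_k=2^{-k}\ell/n$, Eq. (D2) gives

$$
|\Delta(\ell)|\le4\kappa_H\sum_k2^{2Hk}|F(2^{-k}\ell)|\le\frac{C_H\ell^{2H}}{n^{1/2+2H}}\sum_k\min\{y_k^{2-2H},y_k^{-H}\}\le\frac{C_H\ell^{2H}}{n^{1/2+2H}}.
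$$

The process is thus admissible for some $n\le C_H\epsilon^{-2/(1+4H)}$.

For an integer $L\ge1$, let $\omega_1,\dots,\omega_r$ be its lines in $(2^{-L}h,h)$, so that $r\le100n(L+2)$. With $d=\lfloor1/h\rfloor$, define

$$
P(\omega)=\prod_{j=1}^r\frac{\cos(d\omega)-\cos(d\omega_j)}{1-\cos(d\omega_j)},\qquad A(\omega)=(e^{i\omega}-1)\,e^{ird\omega}P(\omega)W(\omega).
$$

Then $P(0)=1$, $P(\pm\omega_j)=0$, and $0\le P\le1$ on $|\omega|\le2^{-L}h$. Each factor of $P$ is everywhere at most an absolute constant times $4^L$ in modulus, so $\sup|P|\le e^{C_HnL^2}$.

Choose $L=\lfloor c_H\sqrt{\ln T/n}\rfloor$, with $c_H$ small enough that $\sup|P|^2\le T^{1/2}$. Since $rd=O(T/\sqrt{\ln T})$, the filter $A$ has length at most $T$. Also $|A'(0)|=1$, and

$$
Q(A)\le C(2^{-L}h)^{2-2H}+CT^{1/2}h^3+CT^{1/2-20}.
$$

The first term comes from the lines with $|\omega|\le2^{-L}h$. The second comes from the bounded density and the white noise on $|\omega|<h$, and the third from $|\omega|\ge h$. The first is $T^{2H-2-o(1)}$ and dominates the other two. For all large $T$, therefore,

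$$
J_T\ge c\,(2^L/h)^{2-2H}\ge T^{2-2H}\exp\Big[c_H\sqrt{\ln T/n}\Big],
$$

which is the lower bound in Eq. (7).

Finally, take a dyadic $\Omega$ with $3(100n+1)h\le\Omega<6(100n+1)h$. The octave $[\Omega,2\Omega]$ contains an open interval of length $3h$ free of lines. Equation (A4) on its middle third gives $I_T\ge c\,\Omega^{-1-2H_x}\ge c\,(T/\ln T)^{1+2H_x}$. This is Eq. (5) for $\gamma=0$.
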